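\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}[theorem]{Result}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ev}{\mathrm{ev}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\textbf{Certifying local quantum Hamiltonians at the Heisenberg limit with single-qubit operations}}
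\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the certification of $k$-local Hamiltonians on $n$ qubits from forward time evolution, when every operation other than the evolution acts on one qubit. For constant $k$, we obtain the following results.

\medskip
\textbf{Certification with single-qubit operations.} Evolution time $O(1/\eps)$ suffices to certify a local Hamiltonian in normalized Frobenius norm. This is optimal even among protocols with arbitrary control. Bluhm et al.\ reached this rate with a trusted simulator of the target, while the best Heisenberg-limited bound with single-qubit operations was $\widetilde O(n^{3/2}/\eps)$, due to Shin and Tong. We also lower the factor $81^k$ of Bluhm et al.\ to $12^k$, and allow any constant ratio between the close and far thresholds. The price is a number of pulses quadratic in $1/\eps$.

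\medskip
\textbf{Certification against an unknown reference.} The same bound holds when the target is also unknown and can only be run forward in time.

\medskip
\textbf{Small gaps and locality testing.} Distances $\eps_1<\eps_2$ can be told apart in evolution time $\widetilde O(\eps_2/(\eps_2-\eps_1)^2)$. Whether a $k$-local Hamiltonian is in fact $j$-local, for a given $j<k$, can be tested in the optimal time $O(1/\eps)$. Both protocols use only single-qubit operations.
\end{abstract}

\section{Introduction}

A large quantum simulator is useful only if its interactions are the intended ones. \emph{Hamiltonian certification}, introduced in \cite{GJW}, is the task of checking this. One may let the device evolve under its unknown Hamiltonian $H$, and one has to decide whether $H$ is close to a target $H_0$ or $\eps$-far from it. For general Hamiltonians of bounded norm, forward evolution for a total time $\Omega(1/\eps^2)$ is necessary \cite{ELZ,ACC}. Physical interactions, however, involve few particles at a time. For $k$-local Hamiltonians, Bluhm, Caro, Escudero Guti\'errez, Lee, Oufkir, Rouz\'e, and Shin \cite[Theorem 13]{BCE} proved that time $O(81^k/\eps)$ is enough. Their bound has Heisenberg scaling and does not depend on the number $n$ of qubits.

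That protocol alternates the unknown evolution with the unitary $e^{i\tau H_0}$. The verifier therefore needs an accurate simulator of $-H_0$, a machine comparable to the one under test. It would be preferable to trust only single-qubit operations. Two recent works do so, and both pay a polynomial factor in $n$. Flammia, Khitrin, Ma, Sikora, Tong, and Zheng \cite{FKM} use time $O(n/\eps^2)$ for Hamiltonians of bounded norm, and Shin and Tong \cite[Theorem 15]{ST} use time $\widetilde O(n^{3/2}/\eps)$. This leads to the following question.
\begin{quote}
\centering\emph{Can a verifier who has no entangling operation certify local Hamiltonians in time $O(1/\eps)$?}
\end{quote}

We show that the answer is yes. Each experiment of our protocol prepares a product state, applies random Pauli pulses during the evolution, rotates the qubits individually, and reads one parity. The protocol also improves the dependence on $k$ and the tolerance of \cite{BCE}, needs no bound on the norm of $H$, and still works when $H_0$ is a second black box.

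\subsection{Results and Technical Overview}

Our Hamiltonians are traceless and $k$-local, so $H=\sum_{1\le|P|\le k}h_PP$, where $|P|$ is the weight of the Pauli string $P$. We assume nothing about geometry, degree, or sparsity. Distances are measured by $\norm{H}_F=(\Tr[H^2]/2^n)^{1/2}$.

\subsubsection{Certification with single-qubit operations}

A \emph{single-qubit protocol} has no ancillas. It prepares product states, applies products of single-qubit gates between queries to $e^{-itH}$ with $t\ge0$, and measures the qubits separately. Its main cost is the \emph{total evolution time}, the sum of the durations of its queries. The formal version of our main result is Theorem~\ref{thm:main}.

\begin{result}\label{res:known}
Let $H$ and $H_0$ be $k$-local, with $H_0$ known, and fix a constant $\eta\in(0,1]$. A non-adaptive single-qubit protocol distinguishes $\norm{H-H_0}_F\le(1-\eta)\eps$ from $\norm{H-H_0}_F\ge\eps$, with high probability, in total evolution time $O(12^k/\eps)$.
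\end{result}

For constant $k$ this is optimal. Any protocol needs time $\Omega(1/\eps)$ to tell $H_0$ from $H_0+\eps P$, because a query of duration $t$ differs between the two by at most $\eps t$ in operator norm (see, e.g., \cite{KL}). Table~\ref{tab} compares Result~\ref{res:known} with earlier bounds.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lllll}
\hline
 & Operations & Close threshold & Evolution time & Queries\\
\hline
\cite[Thm.\ 13]{BCE} & entangling & $\eps/(8\cdot3^k)$ & $O(1/\eps)$ & $O((C_\op/\eps)^{3/2})$\\
\cite[Thm.\ 14]{ST} & entangling & $\eps/12^k$ & $\widetilde O(1/\eps)$ & $\widetilde O(C_\op/\eps)$\\
\cite[Thm.\ 50]{KK} & entangling & $(1-\eta)\eps$ & $\widetilde O(C_\op/\eps^2)$ & $\widetilde O((C_\op/\eps)^3)$\\
\cite{FKM} & single-qubit & $O(\eps/\sqrt n)$ & $O(nC_\op/\eps^2)$ & $O(n(C_\op/\eps)^2)$\\
\cite[Thm.\ 15]{ST} & single-qubit & $\eps/12^k$ & $\widetilde O(n^{3/2}/\eps)$ & $\widetilde O(n^{3/2}C_\op/\eps)$\\
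Result~\ref{res:known} & single-qubit & $(1-\eta)\eps$ & $O(1/\eps)$ & $O((C_F/\eps)^2)$\\
\hline
\end{tabular}
\caption{Certification from forward evolution, for constant $k$ and $\eta$ and far threshold $\eps$. Here $C_\op$ bounds the operator norms of $H$ and $H_0$, and $C_F=\max\{\norm{H_0}_F,\eps\}$. The query counts for \cite{FKM,ST} are evolution time divided by step size, as listed in \cite[Table 2]{ST}. The result of \cite{KK} does not assume locality.}\label{tab}
\end{table}

\paragraph{The parity experiment.} Without entangling gates we cannot subtract $H_0$. After time $1/\eps$ the state may therefore be highly entangled even when $H=H_0$. We leave this entanglement in place and arrange that it does not affect the bit we measure.

First, we choose a random Pauli axis for each qubit and use random pulses to remove every term that is not diagonal in these axes. Write $\sZ_i$ for the axis of qubit $i$, and $\sX_i$ for a Pauli that anticommutes with it. We then choose a random set $A$ of \emph{active} qubits, of density $1/k$. The active qubits start in eigenstates of $\sX_i$. The others, the \emph{spectators}, start in eigenstates of $\sZ_i$ and stay there. At the end we measure the parity $\sX_A=\prod_{i\in A}\sX_i$.

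A diagonal term is now of one of three kinds.
\begin{enumerate}
\item It touches an even number of active qubits. It then commutes with $\sX_A$ and with every other diagonal term, so it has no effect on the parity, however large it is.
\item It touches exactly one active qubit. As the spectators are frozen, it acts as a single-qubit field. The part of this field that comes from $H_0$ can be undone by a single-qubit rotation.
\item It touches $3,5,\dots$ active qubits. These terms have to be removed.
\end{enumerate}
To remove the third kind, each pulse draws a number $u\in[-1,1]$ and flips every active qubit with probability $(1-u)/2$. This multiplies a term with $l$ active qubits by $\E[u^l]$. If $\E[u]\ne0$, the even moments of $u$ cannot vanish, but we do not need them to. For the odd moments, Riesz's interpolation formula gives a distribution with
\[
\E[u]=1/k,\qquad \E[u^l]=0\quad\text{for odd }3\le l\le k.
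\]
By also flipping the spectators, we can rescale the surviving terms according to their weight, so that all weights contribute equally. In the limit of fast pulses, the parity then changes with probability exactly
\begin{equation}\label{eq:intro}
\E[\sin^2(\kappa tW)],\qquad\text{where}\quad \E[W^2]=\norm{H-H_0}_F^2\quad\text{and}\quad\E[W^4]\le3\cdot9^k\,\E[W^2]^2.
\end{equation}
Here $W$ is an explicit random variable and $\kappa>0$ depends only on $k$. Since $n$ does not appear in \eqref{eq:intro}, a constant number of experiments, at random times of order $1/\eps$, decides the problem.

\paragraph{Other figures of merit.} For constant $\eta$, the protocol makes $O(9^k)$ experiments, against $O(81^k)$ in \cite{BCE}, and tolerates the same $\Omega(9^{-k})$ amount of state-preparation and measurement (SPAM) error. Its rotation angles are explicit linear combinations of the coefficients of $H_0$, so no classical simulation of the dynamics is needed.

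We do not improve the number of queries in every regime. It is quadratic in $1/\eps$, so \cite{BCE,ST} make fewer queries as $\eps\to0$ with the Hamiltonians fixed. On the other hand, it depends on the Frobenius norm instead of the operator norm. For a lattice model with $C_F=\Theta(\sqrt n)$ and $C_\op=\Theta(n)$, it is at most of the order of the query bound of \cite{BCE} whenever $\eps\ge1/n$.

\subsubsection{Certification against an unknown reference}

Conjugation by $\sX_A$ changes the sign of every term that the parity can see. For our purposes it thus acts as time reversal. This lets us replace the final rotations by a second, forward evolution under $H_0$, as in a spin echo \cite{Hahn}. Theorem~\ref{thm:main} covers this case too.

\begin{result}\label{res:unknown}
Result~\ref{res:known} remains true if $H_0$ is unknown, a bound on $\norm{H_0}_F$ is given, and $e^{-itH_0}$ can be applied to the same register for $t\ge0$. The protocol then uses only Pauli eigenstates, Pauli pulses, and Pauli measurements.
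\end{result}

For example, one can check that two control settings of a device produce the same Hamiltonian without learning either. We know of no earlier $n$-independent $O(1/\eps)$ bound for this problem, even with entangling control.

\subsubsection{Small gaps and locality testing}

The time in Result~\ref{res:known} grows as $\eta^{-5/2}$ when $\eta\to0$. Estimating the second derivative of \eqref{eq:intro} at $t=0$ lowers the exponent to $2$, up to logarithms (Theorem~\ref{thm:gap}).

\begin{result}\label{res:gap}
For constant $k$, and for known or unknown $H_0$, a single-qubit protocol distinguishes $\norm{H-H_0}_F\le\eps_1$ from $\norm{H-H_0}_F\ge\eps_2$ in total evolution time $\widetilde O(\eps_2/(\eps_2-\eps_1)^2)$.
\end{result}

For local Hamiltonians, this replaces $C_\op$ by $\eps_2$ in the bound $\widetilde O(C_\op/(\eps_2-\eps_1)^2)$ of Kale and Kallaugher \cite{KK}.

The rescaling by weight can also set chosen weights to zero. Terms of those weights are then ignored, even if they are large and unknown. This gives the next result (Corollary~\ref{cor:properties}).

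\begin{result}\label{res:locality}
Let $j<k$, and let $H$ be $k$-local with a known bound on $\norm H_F$. A single-qubit protocol decides whether $H$ is $j$-local or $\eps$-far from every $j$-local Hamiltonian in total evolution time $O(12^k/\eps)$.
\end{result}

\subsection{Related work}

\paragraph{Hamiltonian certification.} Table~\ref{tab} lists the closest results. With inverse and controlled evolution, time $O(1/(\eps_2-\eps_1))$ suffices for arbitrary Hamiltonians \cite{GJW}. Combining a random evolution time with a fourth-moment bound is the idea of \cite{BCE}. We use it for a different random variable. Shin and Tong \cite{ST} apply moment bounds to energy differences between random product states. Their single-qubit protocol estimates differences between states that disagree on one qubit, whereas our experiment collects the signal of about $n/k$ qubits in one bit.

\paragraph{Hamiltonian learning.} Averaging a Hamiltonian with random pulses goes back to random dynamical decoupling \cite{VK} and qDRIFT \cite{Cam}. Huang, Tong, Fang, and Su \cite{HTFS} used it for Heisenberg-limited learning. Our first step, which keeps the terms that are diagonal in random axes, is taken from Ma, Flammia, Preskill, and Tong \cite{MFPT}. Certifying by means of their learner takes time $\widetilde O(n^k/\eps)$ \cite[Table 2]{ST}. Estimating time derivatives by interpolation is also a known technique \cite{SF,KK}.

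\paragraph{Hamiltonian property testing.} Locality testing was studied in \cite{BCO,ADE,KL,KK}. For general Hamiltonians of bounded norm on sufficiently many qubits, it takes time $\Theta(1/\eps^2)$ \cite{KL,ELZ,ACC}. Result~\ref{res:locality} shows that any constant a priori bound on the locality restores the Heisenberg limit. Symmetry testing was considered in \cite{LW}.

\paragraph{Certification of states.} Single-qubit measurements can certify entangled pure states \cite{HPS,GHO}, and \cite{FKM} reduces Hamiltonian certification to this task. The protocol of \cite{GHO}, which handles all targets, uses $O(n)$ copies. We avoid this factor by shaping the dynamics so that a single parity is enough.

\paragraph{Analysis of Boolean functions.} Extracting the linear part of a polynomial by a signed average of noise operators is a classical device, used in Pisier's work on $K$-convexity \cite{Pis}. Dinur, Friedgut, Kindler, and O'Donnell \cite{DFKO} combine this kind of argument with random restrictions that meet a monomial in one variable. Our pulses implement these operations physically. The new ingredient is the parity measurement, which makes signed averages available from forward evolution and hides the terms that cannot be removed.

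\subsection{Discussion and open problems}

For constant locality and a constant relative gap, neither entangling control nor a description of the target changes the optimal evolution time of certification by more than a constant factor. Several questions about single-qubit protocols remain.

\paragraph{Fewer pulses.} Can the $n$-independent time of Result~\ref{res:known} be combined with the step size $\widetilde\Theta(1/C_\op)$ of \cite{ST}?

\paragraph{Dependence on the gap and on $k$.} Result~\ref{res:gap} does not reach the lower bound $\Omega(1/(\eps_2-\eps_1))$. Some exponential dependence on $k$ is necessary, since \cite[Result 2]{ELZ} with $n=k$ gives $\Omega(2^{k/2}/\eps)$ for small $\eps$. What are the optimal dependences for single-qubit protocols?

\paragraph{Noise on every qubit.} As in \cite{BCE}, we measure SPAM error globally and treat the gates between queries as exact. A parity of many qubits does not survive a constant error rate per qubit. What is the cost of certification under such noise?

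\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and use the convention $0^0=1$. A Pauli string is an element $P$ of $\{I,X,Y,Z\}^{\otimes n}$. Its support $\supp P$ is the set of its non-identity positions, and $|P|=|\supp P|$. For a matrix $B=\sum_Pc_PP$ we have
\[
\norm B_F^2=2^{-n}\Tr[B^\dagger B]=\sum_P|c_P|^2 .
\]
This is also the average of $\norm{B\psi}^2$ over the vectors $\psi$ of any orthonormal basis. The operator norm is $\norm\cdot_\op$, and the unnormalized trace norm is $\norm\cdot_\tr$. From now on, constants in $O(\cdot)$ are absolute, while those in $O_k(\cdot)$ may depend on $k$.

\subsection{Hamiltonians}

By a $k$-local Hamiltonian we mean a matrix $H=\sum_{1\le|P|\le k}h_PP$ with real coefficients. The identity term is omitted because it only contributes a global phase. For $J\subseteq[k]$, define the seminorm
\[
\norm H_J=\Big(\sum_{|P|\in J}h_P^2\Big)^{1/2}.
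\]
Certification in Frobenius norm is the case $J=[k]$.

\subsubsection{Access via dynamics}

An experiment of a single-qubit protocol prepares a product state of the $n$ qubits, alternates queries with products of single-qubit unitaries, and ends with single-qubit measurements. A query applies $e^{-itH}$ for a chosen $t\ge0$. Inverse and controlled queries are not available. The protocol may use classical randomness, and it is \emph{non-adaptive} if no choice depends on a measurement outcome.

The reference $H_0$ is \emph{known} if its Pauli coefficients are given. It is \emph{unknown} if, instead, a query may apply $e^{-itH_0}$ to the same register. In that case both kinds of queries count towards all costs.

A protocol is robust to $\gamma$ SPAM error if its guarantee survives noise channels, placed after the preparation and before the measurement, whose diamond distances to the identity sum to at most $\gamma$. Such noise changes the probability of any event in one experiment by at most $\gamma$.

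\subsubsection{Randomized product formulas}

We need a Frobenius-norm version of the qDRIFT estimate \cite{Cam}.

\begin{lemma}\label{lem:drift}
Let $K_1,\dots,K_N$ be independent copies of a random Hermitian matrix $K$ on $n$ qubits with $\norm K_F\le C_F$. Let $\bar K=\E[K]$ and $V=e^{-itK_N/N}\cdots e^{-itK_1/N}$. Then
\[
\E\big\|V-e^{-it\bar K}\big\|_F^2\le\frac{2t^2C_F^2}{N}.
\]
\end{lemma}

\begin{proof}
Put $\tau=t/N$, $\Gamma=\E[e^{-i\tau K}]$, and $U=e^{-i\tau\bar K}$. Since $|e^{-iz}-1+iz|\le z^2/2$ for real $z$, every Hermitian $B$ satisfies
\[
2^{-n}\norm{e^{-i\tau B}-I+i\tau B}_\tr\le\tau^2\norm B_F^2/2.
\]
Apply this to $K$ and to $\bar K$, noting that $\|\bar K\|_F\le C_F$. The linear terms agree in expectation, so $2^{-n}\norm{\Gamma-U}_\tr\le\tau^2C_F^2$. Both $\Gamma$ and $U$ have operator norm at most $1$, so telescoping gives $2^{-n}\norm{\Gamma^N-U^N}_\tr\le N\tau^2C_F^2$. Finally, $\E[V]=\Gamma^N$ by independence, and hence
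\[
\E\norm{V-U^N}_F^2=2\cdot2^{-n}\operatorname{Re}\Tr\big[U^{-N}(U^N-\Gamma^N)\big]\le2N\tau^2C_F^2.\qedhere
\]
\end{proof}

\subsubsection{Random product states}

Let $b\in\{X,Y,Z\}^n$. We write $\sZ_i$ for the Pauli $b_i$ on qubit $i$, and $\sX_i$ for the Pauli on qubit $i$ that follows $b_i$ in the cyclic order $X\to Y\to Z\to X$. For $S\subseteq[n]$, let $\sZ_S=\prod_{i\in S}\sZ_i$ and $\sX_S=\prod_{i\in S}\sX_i$. For $x\in\{\pm1\}^n$, let $\ket{b,x}$ be the product state with $\sZ_i\ket{b,x}=x_i\ket{b,x}$. Define
\[
\xi_P=\bra{b,x}P\ket{b,x}=\prod_{i\in\supp P}x_i\,\one[b_i=P_i].
\]
For independent and uniform $b$ and $x$,
\begin{equation}\label{eq:orth}
\E[\xi_P\xi_{P'}]=3^{-|P|}\,\one[P=P'].
\end{equation}
Indeed, different supports leave an unpaired sign, and two different strings with the same support cannot both agree with $b$.

\subsection{Bonami Lemma}

We use Bonami's inequality \cite{Bon} in the operator form of Montanaro and Osborne.

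\begin{theorem}[{\cite[Corollary 8.9]{MO}}]\label{thm:bonami}
If $H$ is a $k$-local Hamiltonian and $m\ge2$, then
\[
2^{-n}\Tr|H|^m\le\big((m-1)^k\norm H_F^2\big)^{m/2}.
\]
\end{theorem}

The standard inductive proof of the case $m=4$ on the Boolean cube \cite[Chapter 9]{OD} also gives the following bound for product states.

\begin{lemma}\label{lem:four}
Let $F=\sum_Pc_P\xi_P$ with real $c_P$, where $b$ and $x$ are independent and uniform. Then $\E[F^4]\le(\sum_Pc_P^2)^2$.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Sorting the strings by their last letter gives $F=F_I+x_nF_{b_n}$, where $F_I,F_X,F_Y,F_Z$ have the same form on $n-1$ qubits. Let $s_I,s_X,s_Y,s_Z$ be their sums of squared coefficients. With $Q$ ranging over $\{X,Y,Z\}$,
\[
\E[F^4]=\E[F_I^4]+2\sum_Q\E[F_I^2F_Q^2]+\frac13\sum_Q\E[F_Q^4]\le s_I^2+2s_I\sum_Qs_Q+\frac13\sum_Qs_Q^2,
\]
by Cauchy--Schwarz and the induction hypothesis. The right-hand side is at most $(s_I+\sum_Qs_Q)^2$.
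\end{proof}

\subsection{Interpolation formulas}

\begin{theorem}[M.~Riesz \cite{Rie}; see {\cite[Chapter X, \S3]{Zyg}}]
Let $m\ge1$ and $\theta_\nu=(2\nu-1)\pi/(2m)$. Every trigonometric polynomial $F$ of degree at most $m$ satisfies
\[
F'(0)=\sum_{\nu=1}^{2m}\frac{(-1)^{\nu+1}}{4m\sin^2(\theta_\nu/2)}\,F(\theta_\nu).
\]
\end{theorem}

Taking $F(\theta)=\sin(m\theta)$ shows that the numbers $1/(4m^2\sin^2(\theta_\nu/2))$ sum to $1$. Draw $\nu$ with these probabilities, and call $(\zeta,\theta)=((-1)^{\nu+1},\theta_\nu)$ a \emph{Riesz pair of order $m$}. The formula becomes
\begin{equation}\label{eq:riesz}
\E[\zeta F(\theta)]=F'(0)/m.
\end{equation}

We also use the Chebyshev polynomials, given by $T_0=1$, $T_1=z$, and $T_{m+1}=2zT_m-T_{m-1}$. Let $z_\nu=\cos((2\nu-1)\pi/(2k))$ for $\nu\in[k]$. With $w_0=1$ and $w_m=2$ for $m\ge1$, the discrete orthogonality relation reads
\begin{equation}\label{eq:cheb}
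\frac{w_m}{k}\sum_{\nu=1}^kT_m(z_\nu)T_{m'}(z_\nu)=\one[m=m']\qquad(0\le m,m'<k).
\end{equation}

\subsection{Probability inequalities}

Besides Hoeffding's inequality, we use the following form of the Chernoff bound.

\begin{lemma}\label{lem:chernoff}
Let $0<\gamma\le\vartheta$, and consider $M$ independent random bits. If all their means are at most $\vartheta-\gamma$, then their average is at least $\vartheta$ with probability at most $e^{-M\gamma^2/(4\vartheta)}$. If all their means are at least $\vartheta+\gamma$, then the same bound holds for the probability that their average is at most $\vartheta$.
\end{lemma}

\section{Hamiltonian certification via single-qubit operations}

Fix $k$-local Hamiltonians $H,H_0$ and a set $J\subseteq[k]$. Write
\[
\Delta H=H-H_0=\sum_Pd_PP,\qquad \sigma=\norm{\Delta H}_J.
\]
We first construct the pulses. We then compute the probability that the parity changes, bound it in terms of $\sigma$, and give the algorithm.

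\paragraph{Constructing the pulses.} Let $A\subseteq[n]$ contain each qubit independently with probability $1/k$. A fixed set of size $j\in[k]$ meets $A$ in exactly one point with probability
\[
\pi_j=\frac jk\Big(1-\frac1k\Big)^{j-1}\ge\frac j{3k}.
\]
A Pauli string of weight $j$ agrees with uniformly random axes with probability $3^{-j}$. To compensate for these two factors, we set
\[
\phi_j=\one[j\in J]\,\sqrt{3^j/\pi_j}.
\]
As $3^j/j$ is increasing on the positive integers,
\begin{equation}\label{eq:phi}
\phi_j^2\le\frac{k\,3^{j+1}}{j}\le3^{k+1}.
\end{equation}
Finally, let
\[
\omega=2+\sqrt3,\qquad\kappa=\frac1{3k^{3/2}\omega^k}.
\]

\begin{lemma}\label{lem:filter}
There is an explicit, finitely supported random pair $(u,v)\in[-1,1]^2$ such that, for all odd $l\in[k]$ and all $0\le r<k$,
\[
\E[u^lv^r]=\kappa\,\phi_{r+1}\,\one[l=1].
\]
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the linear functional on polynomials of degree less than $k$ given by $\mathcal L(z^r)=\phi_{r+1}$. For $\nu\in[k]$, define
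\[
\alpha_\nu=\frac1k\sum_{m=0}^{k-1}w_m\,\mathcal L(T_m)\,T_m(z_\nu).
\]
By \eqref{eq:cheb}, $\sum_\nu\alpha_\nu T_m(z_\nu)=\mathcal L(T_m)$ for every $m<k$. By linearity,
\begin{equation}\label{eq:alpha}
\sum_\nu\alpha_\nu z_\nu^r=\phi_{r+1}\qquad(0\le r<k).
\end{equation}

Next we bound these weights. Write $T_m=\sum_rT_{m,r}z^r$ and $\beta_m=\sum_r|T_{m,r}|3^{r/2}$. Then $\beta_0=1$, $\beta_1=\sqrt3$, and $\beta_{m+1}\le2\sqrt3\,\beta_m+\beta_{m-1}$. Since $\omega^2=2\sqrt3\,\omega+1$, induction gives $\beta_m\le\omega^m$. The first inequality in \eqref{eq:phi} gives $\phi_{r+1}\le3\sqrt k\,3^{r/2}$, so $|\mathcal L(T_m)|\le3\sqrt k\,\omega^m$. Using $|T_m(z_\nu)|\le1$, we obtain
\[
\sum_\nu|\alpha_\nu|\le2\sum_{m<k}|\mathcal L(T_m)|\le\frac{6\sqrt k\,\omega^k}{\omega-1}\le3\sqrt k\,\omega^k=\frac1{k\kappa}.
\]

Now draw a Riesz pair $(\zeta,\theta)$ of order $k$. Independently, pick $\nu\in[k]$ with probability $k\kappa|\alpha_\nu|$, and set
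\[
u=\sgn(\alpha_\nu)\,\zeta\sin\theta,\qquad v=z_\nu.
\]
With the remaining probability, set $u=v=0$. For odd $l$,
\[
\E[u^lv^r]=k\kappa\Big(\sum_\nu\alpha_\nu z_\nu^r\Big)\,\E[\zeta\sin^l\theta].
\]
For $l\le k$, the last factor equals $\one[l=1]/k$ by \eqref{eq:riesz}. Together with \eqref{eq:alpha}, this proves the claim.
\end{proof}

Given axes $b$ and an active set $A$, a \emph{pulse} is drawn as follows. Draw $(u,v)$ from Lemma~\ref{lem:filter}. Form a set $R$ by including each $i\in A$ with probability $(1-u)/2$ and each $i\notin A$ with probability $(1-v)/2$, independently. Draw an independent, uniformly random set $R'\subseteq[n]$. The pulse $Q$ is the Pauli string that equals $\sX_R\sZ_{R'}$ up to a phase.

For a $k$-local Hamiltonian $H$, define
\[
L_H=\sum_{S:\ |S|\le k,\ |S\cap A|=1}\phi_{|S|}\,h_{\sZ_S}\,\sZ_S.
\]
This operator is linear in $H$ and anticommutes with $\sX_A$. We call an operator \emph{diagonal} if it is a linear combination of the strings $\sZ_S$.

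\begin{lemma}[The averaged Hamiltonian]\label{lem:average}
For fixed $b$ and $A$, and every $k$-local Hamiltonian $H$,
\[
\bar H:=\E_Q[QHQ]=H^\ev+\kappa L_H,
\]
where $H^\ev$ is Hermitian, is diagonal, and commutes with $\sX_A$.
\end{lemma}

\begin{proof}
A Pauli string that is not of the form $\sZ_S$ anticommutes with some $\sZ_i$, so the average over $R'$ removes it. For the other strings, $Q\sZ_SQ=(-1)^{|R\cap S|}\sZ_S$. Therefore
\[
\bar H=\sum_{1\le|S|\le k}\E\big[u^{|S\cap A|}v^{|S\setminus A|}\big]\,h_{\sZ_S}\sZ_S.
\]
The terms with $|S\cap A|$ even commute with $\sX_A$, and we let $H^\ev$ be their sum. If $|S\cap A|$ is odd, then $|S\setminus A|<k$ and Lemma~\ref{lem:filter} applies. It shows that these terms sum to $\kappa L_H$.
\end{proof}

\paragraph{Computing the probability that the parity changes.} Algorithm~\ref{alg:parity} describes one experiment.

\begin{algorithm}[ht]
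\caption{The parity experiment $\textsc{Parity}(t,N)$}\label{alg:parity}
\begin{algorithmic}[1]
\State Draw $A$ as above, and $b\in\{X,Y,Z\}^n$ and $y\in\{\pm1\}^n$ uniformly, all independently.
\State Prepare the product state $\ket{\psi_y}$ in which qubit $i$ is the $y_i$-eigenstate of $\sX_i$ if $i\in A$, and of $\sZ_i$ if $i\notin A$.
\State Draw independent pulses $Q_1,\dots,Q_N$ and apply
\[
V=(Q_Ne^{-itH/N}Q_N)\cdots(Q_1e^{-itH/N}Q_1).
\]
\If{$H_0$ is known}
\State For each $j\in A$, apply $e^{i\kappa t\ell_j\sZ_j}$, where
\[
\ell_j=\sum_{S:\ |S|\le k,\ S\cap A=\{j\}}\phi_{|S|}\,(h_0)_{\sZ_S}\prod_{i\in S\setminus A}y_i.
\]
\Else
\State Apply $\sX_AV_0\sX_A$, where $V_0$ is built like $V$, from $H_0$ and fresh pulses.
\EndIf
\State Measure $\sX_i$ for each $i\in A$.
\State \Return $f=0$ if the product of the outcomes equals $\prod_{i\in A}y_i$, and $f=1$ otherwise.
\end{algorithmic}
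\end{algorithm}

With $A$ and $b$ drawn as in the experiment, and $x\in\{\pm1\}^n$ independent and uniform, define
\begin{equation}\label{eq:W}
W=\bra{b,x}L_{\Delta H}\ket{b,x}=\sum_Pc_P\,\xi_P,\qquad c_P=\phi_{|P|}\,d_P\,\one\big[|\supp P\cap A|=1\big].
\end{equation}
Here and below, $P$ ranges over the strings of weight $1,\dots,k$. Given $b$ and $A$, the variable $W$ is a uniformly random eigenvalue of $L_{\Delta H}$.

\begin{lemma}\label{lem:parity}
Suppose that $\norm H_F,\norm{H_0}_F\le C_F$. Let $t\in[0,t_{\max}]$ be fixed, or random and independent of all other choices. For both known and unknown $H_0$, the output of $\textsc{Parity}(t,N)$ satisfies
\[
\Big|\sqrt{\Pr[f=1]}-\sqrt{\E[\sin^2(\kappa tW)]}\Big|\le\frac{3\,t_{\max}C_F}{\sqrt N}.
\]
\end{lemma}

\begin{proof}
Let $\ket\chi$ be the state just before the measurement. Let $\ket{\chi'}$ be the state obtained when $V$ and $V_0$ are replaced by $e^{-it\bar H}$ and $e^{-it\bar H_0}$. We first show that
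\begin{equation}\label{eq:ideal}
\ket{\chi'}=D\,e^{-i\kappa tL_{\Delta H}}\ket{\psi_y}
\end{equation}
for a unitary $D$ that commutes with $\sX_A$. We use Lemma~\ref{lem:average} and the fact that diagonal operators commute.

Suppose that $H_0$ is known. Diagonal operators preserve the subspace on which $\sZ_i=y_i$ for all $i\notin A$, and this subspace contains $\ket{\psi_y}$. On it, $L_{H_0}$ equals $\sum_{j\in A}\ell_j\sZ_j$. The rotations therefore act as $e^{i\kappa tL_{H_0}}$, and \eqref{eq:ideal} holds with $D=e^{-itH^\ev}$. If $H_0$ is unknown, then $\sX_A\bar H_0\sX_A=H_0^\ev-\kappa L_{H_0}$, and \eqref{eq:ideal} holds with $D=e^{-it(H^\ev+H_0^\ev)}$.

The outcome $f=1$ corresponds to the projector
\[
\Pi=\frac12\Big(I-\Big(\prod_{i\in A}y_i\Big)\sX_A\Big),
\]
which commutes with $D$ and annihilates $\ket{\psi_y}$. Because $L_{\Delta H}$ anticommutes with $\sX_A$, the operator $\cos(\kappa tL_{\Delta H})$ commutes with $\sX_A$, while $\sin(\kappa tL_{\Delta H})$ anticommutes with it. Hence
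\[
\norm{\Pi\ket{\chi'}}^2=\norm{\sin(\kappa tL_{\Delta H})\ket{\psi_y}}^2.
\]
For fixed $b$ and $A$, the states $\ket{\psi_y}$ form an orthonormal basis. So the average over $y$ is $2^{-n}\Tr[\sin^2(\kappa tL_{\Delta H})]$, and
\[
\E\norm{\Pi\ket{\chi'}}^2=\E[\sin^2(\kappa tW)].
\]

It remains to compare the two states. Fix $t,b,A$. The pulses are then independent of $y$, and $\norm{QHQ}_F=\norm H_F$. If $H_0$ is known, both states receive the same final rotations, so Lemma~\ref{lem:drift} gives
\[
\E\norm{\ket\chi-\ket{\chi'}}^2=\E\big\|V-e^{-it\bar H}\big\|_F^2\le2t^2C_F^2/N.
\]
If $H_0$ is unknown, we average over $y$ and use the unitary invariance of $\norm\cdot_F$ to get
\[
\E\norm{\ket\chi-\ket{\chi'}}^2\le\E\Big(\big\|V-e^{-it\bar H}\big\|_F+\big\|V_0-e^{-it\bar H_0}\big\|_F\Big)^2\le8t^2C_F^2/N.
\]
Now average over $t,b,A$. Since $\Pr[f=1]=\E\norm{\Pi\ket\chi}^2$ and $\sqrt8<3$, the triangle inequality for the norm $(\E\norm\cdot^2)^{1/2}$ finishes the proof.
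\end{proof}

\paragraph{Bounding the probability that the parity changes.} The weights $\phi_j$ were chosen so that the second moment of $W$ is exactly the squared distance.

\begin{lemma}\label{lem:moments}
We have $\E[W^2]=\sigma^2$ and $\E[W^4]\le3\cdot9^k\sigma^4$. Moreover, for every $m\ge2$,
\[
\E|W|^m\le\big(3(3m)^k\sigma^2\big)^{m/2}.
\]
\end{lemma}

\begin{proof}
The only randomness in the coefficients $c_P$ of \eqref{eq:W} comes from $A$, and
\[
\E_A[c_P^2]=\phi_{|P|}^2\,\pi_{|P|}\,d_P^2=3^{|P|}d_P^2\,\one[|P|\in J].
\]
With \eqref{eq:orth}, this gives $\E[W^2]=\sigma^2$.

Let $\Sigma=\sum_Pc_P^2$. The same identity gives $\E[\Sigma]\le3^k\sigma^2$, and \eqref{eq:phi} gives $\Sigma\le3^{k+1}\sigma^2$ for every $A$. Applying Lemma~\ref{lem:four} for fixed $A$, we find
\[
\E[W^4]\le\E[\Sigma^2]\le3^{k+1}\sigma^2\,\E[\Sigma]\le3\cdot9^k\sigma^4.
\]

Finally, for fixed $b$ and $A$, the operator $L_{\Delta H}$ is $k$-local and $\norm{L_{\Delta H}}_F^2\le\Sigma\le3^{k+1}\sigma^2$. Theorem~\ref{thm:bonami} gives the last claim.
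\end{proof}

We draw the evolution time from a triangular distribution. This gives a lower bound that holds however large $\sigma$ is. For $\eps>0$ and $\eta\in(0,1]$, let
\[
a_{\eps,\eta}=\frac{\sqrt\eta}{3^{k+1}\eps},\qquad q_\eta=\frac{a_{\eps,\eta}^2\,\eps^2}{6}=\frac{\eta}{54\cdot9^k}.
\]

\begin{lemma}\label{lem:scalar}
Let $W$ be any real random variable with $\E[W^2]=\sigma^2$ and $\E[W^4]\le3\cdot9^k\sigma^4$. Let $s\in[0,1]$ be independent of $W$, with density $2(1-s)$, and let $a=a_{\eps,\eta}$. Then:
\begin{enumerate}
\item[(i)] $\E[\sin^2(asW)]\le q_\eta\,\sigma^2/\eps^2$;
\item[(ii)] if $\sigma\ge\eps$, then $\E[\sin^2(asW)]\ge(1-\eta/9)\,q_\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $\sin^2z\le z^2$ and $\E[s^2]=1/6$.

For (ii), we first check that $\sin^2z\le z^2/(1+z^2/3)$ for all real $z$. If $z^2\ge3/2$, the right-hand side is at least $1$. If $z^2<3/2$, the Taylor bound $\sin^2z\le z^2-z^4/3+2z^6/45$ gives
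\[
(1+z^2/3)\sin^2z\le z^2-\frac{z^6}{15}+\frac{2z^8}{135}\le z^2.
\]
Integrating over $s$, we therefore have, for $z\ne0$,
\[
\E_s[\sin^2(sz)]=\frac12\Big(1-\frac{\sin^2z}{z^2}\Big)\ge g(z):=\frac{z^2}{6+2z^2}.
\]
The resulting inequality also holds at $z=0$. The function $g$ is increasing in $|z|$, and $g(z)\ge z^2/6-z^4/18$. Since $\eps/\sigma\le1$,
\[
\E[\sin^2(asW)]\ge\E\Big[g\Big(\frac{a\eps W}{\sigma}\Big)\Big]\ge\frac{a^2\eps^2}6\big(1-9^ka^2\eps^2\big)=\Big(1-\frac\eta9\Big)q_\eta.\qedhere
\]
\end{proof}

\paragraph{Checking the norm of the unknown Hamiltonian.} The number of pulses in Lemma~\ref{lem:parity} depends on $\norm H_F$. A bound on this norm can be tested instead of assumed. The test is the argument of \cite{BCE} for the target $0$, run on product states.

\begin{lemma}\label{lem:norm}
Let $H$ be any $k$-local Hamiltonian, $C_F>0$, and $\delta\in(0,1/2)$. A non-adaptive single-qubit protocol distinguishes $\norm H_F\le2C_F$ from $\norm H_F\ge4C_F$ with probability at least $1-\delta$. It makes $O(9^k\log(1/\delta))$ experiments of one query each, has total evolution time $O(3^k\log(1/\delta)/C_F)$, and is robust to $q_1/9$ SPAM error.
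\end{lemma}

\begin{proof}
Let $a=a_{4C_F,1}$ and $t=\sqrt2\,as$, with $s$ as in Lemma~\ref{lem:scalar}. Prepare $\ket{b,x}$ for uniform $b$ and $x$, apply $e^{-itH}=\sum_Pu_PP$, and measure all the $\sZ_i$. In this expansion $P$ ranges over all strings. Let $p$ be the probability that the outcome differs from $x$.

For fixed $t$, the outcome equals $x$ with probability $\sum_P3^{-|P|}|u_P|^2$, by \eqref{eq:orth}. Since $\sum_P|u_P|^2=1$,
\[
\tfrac23\,\E\big[1-|u_I|^2\big]\le p\le\E\big[1-|u_I|^2\big].
\]
Let $\lambda,\lambda'$ be independent, uniformly random eigenvalues of $H$, and put $W'=(\lambda-\lambda')/\sqrt2$. Then $|u_I|^2=\E_{\lambda,\lambda'}[\cos(t(\lambda-\lambda'))]$, so
\[
\E\big[1-|u_I|^2\big]=2\,\E[\sin^2(asW')].
\]
As $\E[\lambda]=0$, we have $\E[W'^2]=\norm H_F^2$. By Theorem~\ref{thm:bonami}, we also have
\[
\E[W'^4]=\tfrac12\big(\E[\lambda^4]+3\norm H_F^4\big)\le3\cdot9^k\norm H_F^4.
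\]
Lemma~\ref{lem:scalar} now gives $p\le q_1/2$ if $\norm H_F\le2C_F$, and $p\ge\frac43\cdot\frac89\,q_1>q_1$ if $\norm H_F\ge4C_F$. Even after a change by $q_1/9$, both cases are at distance at least $q_1/8$ from $3q_1/4$. The claim follows from Lemma~\ref{lem:chernoff} and $t\le\sqrt2\,a$.
\end{proof}

\paragraph{The algorithm.} Algorithm~\ref{alg:main} repeats the parity experiment and compares the frequency of $f=1$ with a threshold.

\begin{algorithm}[ht]
\caption{Tolerant certification with single-qubit operations}\label{alg:main}
\begin{algorithmic}[1]
\Require Parameters $k,J,\eps,\eta,\delta,C_F$, and access to $H$ and $H_0$.
\State Set $t_{\max}=\dfrac{a_{\eps,\eta}}{\kappa}$, $\ N=\Big\lceil\dfrac{(27\,t_{\max}C_F)^2}{\eta^2q_\eta}\Big\rceil$, and $M=\Big\lceil\dfrac{324\ln(1/\delta)}{\eta^2q_\eta}\Big\rceil$.
\For{$r\in[M]$}
\State Draw $s\in[0,1]$ with density $2(1-s)$, and set $f_r=\textsc{Parity}(s\,t_{\max},N)$.
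\EndFor
\If{$\frac1M\sum_rf_r\ge(1-2\eta/3)\,q_\eta$}
\State \Return ``FAR''
\EndIf
\State \Return ``CLOSE''
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Tolerant certification with single-qubit operations]\label{thm:main}
Let $H$ and $H_0$ be $k$-local Hamiltonians on $n$ qubits, where $H$ is accessed by forward evolution and $H_0$ is known or unknown. Let $J\subseteq[k]$, $\eps>0$, $\eta\in(0,1]$, and $\delta\in(0,1/2)$. Let $C_F\ge\eps$ be a given upper bound on $\norm{H_0}_F$ and $\norm H_F$. There is a non-adaptive single-qubit protocol that distinguishes
\[
\norm{H-H_0}_J\le(1-\eta)\eps\qquad\text{from}\qquad\norm{H-H_0}_J\ge\eps
\]
with probability at least $1-\delta$, in total evolution time
\[
O\Big(\frac{12^k\log(1/\delta)}{\eta^{5/2}\,\eps}\Big).
\]
It makes $O(9^k\eta^{-3}\log(1/\delta))$ experiments and $O(12^{2k}\eta^{-5}(C_F/\eps)^2\log(1/\delta))$ queries, and it is robust to $\eta^2/(486\cdot9^k)$ SPAM error. Its classical running time is polynomial in $n$, the number of queries, and, for known $H_0$, the number of terms of $H_0$.

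If $J=[k]$, so that the distance is $\norm{H-H_0}_F$, all of this holds without any bound on $\norm H_F$.
\end{theorem}

\begin{proof}
Assume first that both norms are at most $C_F$, and run Algorithm~\ref{alg:main}. Let $p=\Pr[f_r=1]$ in the absence of SPAM error, and let $p'=\E[\sin^2(a_{\eps,\eta}sW)]$. By Lemma~\ref{lem:parity} and the choice of $N$,
\begin{equation}\label{eq:pp}
\big|\sqrt p-\sqrt{p'}\big|\le\frac\eta9\sqrt{q_\eta}.
\end{equation}
By Lemma~\ref{lem:moments}, the variable $W$ satisfies the hypotheses of Lemma~\ref{lem:scalar}.

\medskip
\textbf{The far case.} If $\sigma\ge\eps$, Lemma~\ref{lem:scalar}(ii) gives $\sqrt{p'}\ge(1-\eta/9)\sqrt{q_\eta}$. By \eqref{eq:pp},
\[
p\ge(1-2\eta/9)^2q_\eta\ge(1-4\eta/9)\,q_\eta.
\]

\textbf{The close case.} If $\sigma\le(1-\eta)\eps$, Lemma~\ref{lem:scalar}(i) gives $\sqrt{p'}\le(1-\eta)\sqrt{q_\eta}$. By \eqref{eq:pp},
\[
p\le(1-8\eta/9)^2q_\eta\le(1-8\eta/9)\,q_\eta.
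\]

Put $\vartheta=(1-2\eta/3)q_\eta$ and $\gamma=\eta q_\eta/9=\eta^2/(486\cdot9^k)$. In both cases, $p$ lies on the correct side of $\vartheta$, at distance at least $2\gamma$. A SPAM error of $\gamma$ leaves a margin of $\gamma$. Since $\gamma\le\vartheta\le q_\eta$, Lemma~\ref{lem:chernoff} bounds the failure probability by $\exp(-M\eta^2q_\eta/324)\le\delta$.

\medskip
\textbf{Complexity analysis.} The parameters satisfy
\[
M=O\Big(\frac{9^k\log(1/\delta)}{\eta^3}\Big),\qquad t_{\max}=\frac{k^{3/2}(\omega/3)^k\sqrt\eta}{\eps},\qquad N=O\Big(\frac{k^3\omega^{2k}C_F^2}{\eta^2\eps^2}\Big).
\]
The evolution time is at most $2Mt_{\max}$, and the number of queries is at most $2MN$. As $3\omega<11.2$, we have $k^{3/2}(3\omega)^k=O(12^k)$, which gives both bounds.

The distribution of Lemma~\ref{lem:filter} is computed once, with $\operatorname{poly}(k)$ arithmetic operations. In each experiment we then draw the pulses and compute one parity. For known $H_0$ we also compute the angles $\ell_j$, to which each term of $H_0$ contributes at most once.

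\medskip
\textbf{Removing the bound on $H$.} Let $J=[k]$, and assume only that $\max\{\norm{H_0}_F,\eps\}\le C_F$. Run the test of Lemma~\ref{lem:norm}, and run Algorithm~\ref{alg:main} with $4C_F$ in place of $C_F$, each with failure probability $\delta/2$. Answer FAR if the first reports a large norm or the second answers FAR.

In the close case, $\norm H_F\le C_F+\eps\le2C_F$, so both tests accept with probability at least $1-\delta$. In the far case, either $\norm H_F\ge4C_F$ and the first test rejects, or $\norm H_F<4C_F$ and the second does, in each case with probability at least $1-\delta/2$. Since $C_F\ge\eps$ and $\gamma\le q_1/9$, the first test fits within all the stated bounds.
\end{proof}

Taking $J=[k]$ proves Results~\ref{res:known} and~\ref{res:unknown}. The problem solved in \cite[Theorem 13]{BCE} is already covered by $\eta=1/2$.

\section{Small gaps and further properties}

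\subsection{Certifying with a small gap}

Algorithm~\ref{alg:main} shortens its experiments by a factor $\sqrt\eta$ to make the quartic term of $\sin^2$ negligible. A signed combination of experiments can cancel the higher-order terms instead.

\begin{theorem}\label{thm:gap}
In the setting of Theorem~\ref{thm:main}, with $\norm H_F,\norm{H_0}_F\le C_F$, a non-adaptive single-qubit protocol solves the same problem with probability at least $1-\delta$, in total evolution time
\[
O_k\Big(\frac{\log^{3k/2+4}(2/\eta)\,\log(1/\delta)}{\eta^2\,\eps}\Big).
\]
\end{theorem}

Result~\ref{res:gap} follows by taking $\eps=\eps_2$ and $\eta=1-\eps_1/\eps_2$. For $J=[k]$, Lemma~\ref{lem:norm} removes the bound on $\norm H_F$ exactly as before.

\begin{proof}
The protocol runs two tests, each with failure probability $\delta/2$, and answers FAR if either does. The first is the test of Theorem~\ref{thm:main} for $\sigma\le\eps$ against $\sigma\ge2\eps$. It accepts in the close case and rejects when $\sigma\ge2\eps$. The second test therefore only has to be correct when $\sigma\le2\eps$, which we now assume.

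For an even integer $m\ge4$, put
\[
a=\frac1{7(3m)^{k/2}\eps},\qquad\mu=\frac{2a^2\eps^2}{m^2}=\frac2{49\,m^2(3m)^k}.
\]
Choose the least such $m$ with $2^{-m}\le\eta\mu/8$, so that $m=O_k(\log(2/\eta))$. Let $N=\lceil(48\,aC_F/(\kappa\eta\mu))^2\rceil$. In each round, draw independent Riesz pairs $(\zeta,\theta)$ and $(\zeta',\theta')$ of order $m$, run
\[
f=\textsc{Parity}\Big(\frac a\kappa\,|\sin(\theta+\theta')|,\ N\Big),
\]
and record $\zeta\zeta'f$. The test answers FAR if the average of the records is at least $(1-\eta/2)\mu$.

\medskip
\textbf{Correctness analysis.} Let $G$ be the Taylor polynomial of $\sin^2z=(1-\cos2z)/2$ at $0$, up to order $m-1$. For real $z$,
\[
|\sin^2z-G(z)|\le\frac{|2z|^m}{2\cdot m!}\le|z|^m.
\]
For real $w$, the function $F(\theta)=G(w\sin\theta)$ is a trigonometric polynomial of degree at most $m$, and $F''(0)=2w^2$. Applying \eqref{eq:riesz} to the translates of $F$, and then to $F'$, gives $\E[\zeta\zeta'F(\theta+\theta')]=2w^2/m^2$. Consequently,
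\[
\Big|\E\big[\zeta\zeta'\sin^2\big(w\sin(\theta+\theta')\big)\big]-\frac{2w^2}{m^2}\Big|\le|w|^m.
\]
Substitute $w=aW$ and average over $W$. By Lemma~\ref{lem:moments}, the main term becomes $\mu\sigma^2/\eps^2$, and the error is at most
\[
\big(3(3m)^ka^2\sigma^2\big)^{m/2}\le(12/49)^{m/2}\le2^{-m}\le\eta\mu/8.
\]

Next, $|p-p'|\le2|\sqrt p-\sqrt{p'}|$ for $p,p'\in[0,1]$. So, for fixed Riesz pairs, Lemma~\ref{lem:parity} gives
\[
\Big|\Pr[f=1]-\E_W\big[\sin^2\big(aW\sin(\theta+\theta')\big)\big]\Big|\le\frac{6\,aC_F}{\kappa\sqrt N}\le\frac{\eta\mu}8.
\]
Combining the two errors,
\[
\Big|\E[\zeta\zeta'f]-\frac{\mu\sigma^2}{\eps^2}\Big|\le\frac{\eta\mu}4.
\]
The mean of a record is thus at most $(1-3\eta/4)\mu$ in the close case, and at least $(1-\eta/4)\mu$ if $\eps\le\sigma\le2\eps$. The records lie in $[-1,1]$. By Hoeffding's inequality, $M=O(\log(1/\delta)/(\eta\mu)^2)$ rounds suffice.

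\medskip
\textbf{Complexity analysis.} The first test takes time $O_k(\log(1/\delta)/\eps)$. The second takes time at most
\[
\frac{2Ma}{\kappa}=O_k\Big(\frac{m^{3k/2+4}\log(1/\delta)}{\eta^2\eps}\Big).\qedhere
\]
\end{proof}

\subsection{Testing locality and symmetry}

\begin{corollary}\label{cor:properties}
Let $H$ be a $k$-local Hamiltonian accessed by forward evolution, with a given bound on $\norm H_F$. Let $d$ be either of the following quantities:
\begin{enumerate}
\item[(i)] the distance in $\norm\cdot_F$ from $H$ to the set of $j$-local Hamiltonians, for a given $j<k$;
\item[(ii)] $\norm{HU-UH}_F$, for a given product $U$ of single-qubit unitaries.
\end{enumerate}
For $\eps,\eta,\delta$ as in Theorem~\ref{thm:main}, a non-adaptive single-qubit protocol distinguishes $d\le(1-\eta)\eps$ from $d\ge\eps$ with probability at least $1-\delta$, in total evolution time $O(12^k\eta^{-5/2}\log(1/\delta)/\eps)$.
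\end{corollary}

\begin{proof}
In case (i), the orthonormality of the Pauli strings gives $d=\norm H_J$ for $J=\{j+1,\dots,k\}$. Apply Theorem~\ref{thm:main} with the known reference $H_0=0$.

In case (ii), let $H_0=UHU^\dagger$. This Hamiltonian is $k$-local, it has the same Frobenius norm as $H$, and $d=\norm{H-H_0}_F$. Its evolution $Ue^{-itH}U^\dagger$ costs one query to $H$ and single-qubit gates. Apply Theorem~\ref{thm:main} with $J=[k]$ and $H_0$ as an unknown reference.
\end{proof}

\end{document}
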